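\documentclass[12pt,leqno,oneside]{amsart}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem*{myopic}{The myopic strategy rule}
\newtheorem*{memoryless}{The memoryless revision rule}
\newtheorem*{exploratory}{The $\delta$-exploratory myopic strategy rule}
\newtheorem*{averaging}{The averaging revision rule}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{abstract}
A player in a repeated win-lose game values each of her moves by the
payoff it brought when she last made it, and chooses at random among
the moves of highest value. Jehiel and Samet proved that if she has a
winning strategy, and her initial values are nonnegative, then almost
surely she loses only finitely often. We give a short counting proof.
Two moves available at the same node take part in the same expected
number of losses, up to an error of 2, and the theorem follows by
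adding up losses along the tree. This also gives a sharp bound on the
expected number of losses. The three other theorems of Jehiel and
Samet, on general payoffs, are proved directly as well.
\end{abstract}

\title{Learning by valuation: a counting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

There are two natural ways to show that a learner eventually stops
losing. One is to follow the state of her learning process and find
out where it can settle. The other is to count her losses and show
that their expected number is finite. When it is available, the second
way spares us a description of the long run, which may depend on the
opponents in a complicated manner.

The process considered here is due to \citet{js2002,js2005}. A game of
perfect information is played repeatedly. The learner keeps a
\emph{valuation}, a number for each of her moves, which she consults
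during a round and updates after it. Reinforcement of moves in such
games has since been studied by \citet{lw} and \citet{pakxu}, who
prove convergence to subgame perfect play when all the players learn.
The main theorem of Jehiel and Samet, their Theorem 1, concerns a
single learner facing arbitrary opponents. She picks at random a move
of highest valuation, and afterwards gives every move she made the
value 1 if she won and 0 if she lost.

\begin{quote}
A learner who has a winning strategy, and whose initial valuation is
nonnegative, almost surely wins all but finitely many rounds.
\end{quote}

The original proof, which is the only one we know, takes the first
way.\footnote{Theorem numbers and descriptions of proofs refer to
\citet{js2002}. We have not examined the proofs in the journal
version.} Since a subgame is visited only at random times, the theorem
is first extended to a class of stochastic repeated games. The visits
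to a subgame are encoded as a game in this class, and the encoding is
shown to preserve both the distribution of play and the learning rule.
Then, in an induction on depth, histories are classified by the
subgames that recur in them, the set of positively valued moves is
traced over time, and an argument of Borel--Cantelli type disposes of
the histories in which this set is empty infinitely often.

We keep the induction on depth, and replace everything else by one
observation.

\begin{quote}
At any node of the learner, the expected numbers of losses that follow
her different moves are within 2 of each other.
\end{quote}

The reason is that a loss sets the valuation of a move to zero. Hence,
up to an error of 1, a move loses as many times as it is made at
valuation zero. But a move is made at valuation zero only when all the
moves at its node are tied, and then they are equally likely. So if one
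move at a node has finite expected losses, all of them do. The proof,
in Section \ref{s:winlose}, stays within the given repeated game and
uses only linearity of expectation and monotone convergence. It also
shows more than was known from the original argument.

\begin{quote}
If the game has depth $d$ and at most $b$ moves at each node, then the
expected number of rounds the learner loses is at most $2(b^d-1)$. This
bound is attained.
\end{quote}

The balancing of failures is an old idea in sequential design. Under
the rule of \citet{robbins}, which keeps an arm after a success and
switches after a failure, the two arms fail equally often, up to 1.
Closer to our setting is the drop-the-loser urn of \citet{ivanova},
where a failure removes a ball and balls of all types are replenished
at the same rate (see also \citealp{zhang}). Our contribution is to
notice that such a balance holds in expectation at every node of the
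learner, however the rest of the game is played, and that it implies
the theorem.

Jehiel and Samet use stochastic repeated games for three more theorems,
in which payoffs take arbitrary values. We prove these too, so that
this apparatus is not needed for any of their results. For Theorems
\ref{generic} and \ref{perfect} the outline is theirs. For Theorem
\ref{maxmin} we look at the last time a move was chosen for its
valuation, a familiar step in the analysis of bandit rules. We draw the
exploration in advance, as is done with rewards in bandit models
\citep[Section 4.6]{ls}, and so the ordinary strong law of large
numbers suffices. \citet{lisy} similarly use this law to count
exploring rounds, and pass errors up a game tree level by level. None
of this is used in the proof of the main theorem.

\section{Preliminaries}

\subsection{Games and super games}
Let $G$ be a finite game of perfect information, with root $r$ and set
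of terminal nodes $Z$. Each nonterminal node $n$ belongs to one of
finitely many players. Its immediate successors form the set $M(n)$ of
\emph{moves} at $n$. Player $i$ has a payoff function
$f_i\colon Z\to\mathbb R$. We write $d(n)$ for the length of a longest
path from $n$ to a terminal node, and $d=d(r)$. The number $b\ge1$ is
an upper bound on the sizes of the sets $M(n)$.

A \emph{strategy} of a player assigns to each of her nodes $n$ a
probability distribution on $M(n)$. In the \emph{super game}, $G$ is
played in rounds $1,2,\dots$, and round $t$ ends at a terminal node
$z_t$. A \emph{super strategy} selects a strategy for round $t+1$ as a
function of $(z_1,\dots,z_t)$. A profile of super strategies determines
a probability distribution on infinite histories, with expectation $E$.
Round $t$ \emph{visits} $n$ if $n$ lies on the path from $r$ to $z_t$.

Fix a player $i$, the learner. Define $\rho(z)=f_i(z)$ for $z\in Z$,
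and for the other nodes
\[
\rho(n)=\begin{cases}
\max_{m\in M(n)}\rho(m)&\text{if $n$ belongs to $i$},\\
\min_{m\in M(n)}\rho(m)&\text{otherwise}.
\end{cases}
\]
By always moving to a maximizer $i$ gets at least $\rho(r)$, and by
always moving to a minimizer the others hold her to at most $\rho(r)$.
Thus $\rho(r)$ is her individually rational (maxmin) payoff.

\subsection{Valuations}
A \emph{valuation} of a player is a real function on her moves. We
denote by $v_0$ her initial valuation and by $v_t$ her valuation after
$t$ rounds. A \emph{strategy rule} derives from $v_t$ her strategy in
round $t+1$, and a \emph{revision rule} derives $v_t$ from $v_0$ and
$(z_1,\dots,z_t)$. Together with $v_0$, the two rules define a super
strategy.

\section{Main results}

The four rules and the four theorems below are those of
\citet{js2002}. The explicit bounds in Theorems \ref{main} and
\ref{maxmin} are added here.

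\subsection{Win-lose games}
Suppose that $f_i$ takes only the values 1, a win, and 0, a loss.
Nothing is assumed about the number of the other players or about their
payoffs.

\begin{myopic}
At each of her nodes $n$, the player draws a move uniformly from the
maximizers of her current valuation on $M(n)$.
\end{myopic}

\begin{memoryless}
If player $i$ made the move $m$ in round $t$, then $v_t(m)=f_i(z_t)$.
Otherwise $v_t(m)=v_{t-1}(m)$.
\end{memoryless}

\begin{theorem}\label{main}
Suppose that $i$ has a strategy in $G$ that guarantees a win, and that
she follows the myopic strategy and memoryless revision rules from a
nonnegative initial valuation. Then, whatever the super strategies of
the others, almost surely she wins every round from some time on.
Moreover, the expected number of rounds she loses is at most
$2(b^d-1)$.
\end{theorem}

The counting can be seen at work in the first example of Jehiel and
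Samet.

\begin{example}
The learner chooses between a safe move, which wins at once, and a
risky move, after which an opponent decides the result. Both start at
valuation 0. The safe move is made at valuation 0 at most once, since
afterwards its valuation remains 1. In each round the two moves have
the same probability of being made at valuation 0. So the risky move,
too, is made at valuation 0 at most once in expectation. Each loss
returns its valuation to 0, and therefore each loss requires a new
choice of this kind. The expected number of losses is thus at most 1,
against any opponent.
\end{example}

\subsection{Payoff functions with more than two values}
Call $G$ \emph{generic} if the payoff function of each player is
one-to-one.

\begin{theorem}\label{generic}
Suppose that $G$ is generic and that all the players follow the myopic
strategy and memoryless revision rules, from arbitrary initial
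valuations. Then almost surely the sequence $z_1,z_2,\dots$ is
eventually constant.
\end{theorem}

The remaining results concern a second pair of rules. Let $0<\delta<1$,
and let $\mu(n)$ be the uniform distribution on $M(n)$.

\begin{exploratory}
At each of her nodes $n$, the player follows the myopic rule with
probability $1-\delta$, and draws a move from $\mu(n)$ with probability
$\delta$.
\end{exploratory}

\begin{averaging}
Until the move $m$ is first made, $v_t(m)=v_0(m)$. From then on,
$v_t(m)$ is the player's mean payoff over those of the first $t$ rounds
in which she made $m$.
\end{averaging}

Let $\Delta=\max f_i-\min f_i$.

\begin{theorem}\label{maxmin}
Suppose that $i$ follows the $\delta$-exploratory myopic strategy and
averaging revision rules, from an arbitrary initial valuation. Then,
whatever the super strategies of the others, almost surely
\[
\liminf_{t\to\infty}\frac1t\sum_{s=1}^t f_i(z_s)\ge
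\rho(r)-\delta\Delta d.
\]
In particular, given $\varepsilon>0$, the lower limit almost surely
exceeds $\rho(r)-\varepsilon$ whenever
$\delta<\varepsilon/(1+\Delta d)$.
\end{theorem}

\begin{theorem}\label{perfect}
Suppose that $G$ has a unique subgame perfect equilibrium $\beta$. Then
there is $\delta_0>0$ with the following property. If
$0<\delta<\delta_0$ and all the players follow the
$\delta$-exploratory myopic strategy and averaging revision rules, from
arbitrary initial valuations, then almost surely, from some round on,
their strategy profile equals $\beta^\delta=(1-\delta)\beta+\delta\mu$
at every nonterminal node.
\end{theorem}

\section{Proofs}

\subsection{Win-lose games}\label{s:winlose}
Let $L_t(n)$ be the number of rounds, among the first $t$, that visit
$n$ and are lost by $i$. Let $\ell(n)=\lim_t E L_t(n)\in[0,\infty]$. By
monotone convergence, $\ell(n)$ is the expected total number of lost
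rounds that visit $n$.

\begin{claim}\label{balance}
If $m$ and $m'$ are moves at the same node $n$ of player $i$, then
$\ell(m')\le\ell(m)+2$.
\end{claim}

\begin{proof}
For $m\in M(n)$ put
\[
K_t(m)=L_t(m)+\mathbf 1\{v_t(m)>0\}.
\]
If $m$ is not made in round $t+1$, then $K_{t+1}(m)=K_t(m)$. If it is
made, then $K_{t+1}(m)=L_t(m)+1$ whatever the result: the 1 comes from
the first term after a loss, and from the second after a win. Thus
$K_t(m)$ grows by 1 when $m$ is made at valuation 0, and otherwise it
does not change.

Valuations are never negative. So a move is made at valuation 0 only
when all the moves at $n$ have valuation 0, and then they are equally
likely to be made. Hence
\begin{equation}\label{common}
c_t=E\bigl(K_t(m)-K_0(m)\bigr)
\end{equation}
is the same for all $m\in M(n)$. Since $K_t(m)-K_0(m)$ differs from
$L_t(m)$ by at most 1, we get $EL_t(m')\le c_t+1\le EL_t(m)+2$. Now let
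$t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Call a node $n$ \emph{winning} if $\rho(n)=1$. We show by induction on
$d(n)$ that $\ell(n)+2\le 2b^{d(n)}$ for every winning node $n$. If $n$
is terminal this holds because $\ell(n)=0$.

Otherwise, there is a winning move $m\in M(n)$ such that
$\ell(m')\le\ell(m)+2$ for all $m'\in M(n)$. Indeed, if $n$ belongs to
$i$, then some move at $n$ is winning, and Claim \ref{balance} applies
to it. If $n$ belongs to another player, then all the moves at $n$ are
winning, and we take one with the largest $\ell$. As
$\ell(n)=\sum_{m'\in M(n)}\ell(m')$,
\[
\ell(n)+2=\ell(m)+2+\sum_{m'\ne m}\ell(m')
\le b\,\bigl(\ell(m)+2\bigr)\le 2b^{d(n)}.
\]

The root is winning by assumption. Therefore the number of lost rounds
has expectation $\ell(r)\le2(b^d-1)$, and in particular it is almost
surely finite.
\end{proof}

\begin{remark}
The bound is attained for all $b$ and $d$. Let $i$ be the only player
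in the complete $b$-ary tree of depth $d$, with a single winning
terminal node. Let $v_0$ be 0 on the path to this node and 1 elsewhere.
Consider a nonterminal node $n$ on the path, the move $m\in M(n)$ that
continues the path, and another move $m'\in M(n)$. By the theorem, the
valuation of $m$ is eventually 1. The valuation of $m'$ must be 0 when
$m$ is first made, and it stays 0 because $m'$ never wins. Letting
$t\to\infty$ in \eqref{common} gives $\ell(m)+1=\ell(m')-1$. Hence
$\ell(n)+2=b(\ell(m)+2)$ all along the path, and $\ell(r)=2(b^d-1)$.
\end{remark}

\subsection{Payoff functions with more than two values}
A node is \emph{recurrent} in a history if infinitely many rounds visit
it. As the tree is finite, from some round on only recurrent nodes are
visited.

\begin{proof}[Proof of Theorem \ref{generic}]
Almost surely every move that is made maximizes the current valuation
of its player. Fix such a history, and suppose that two terminal nodes
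are recurrent. Then some node has two recurrent moves. Choose such a
node $n$ with $d(n)$ minimal, let $j$ be its player, and let $m,m'$ be
two recurrent moves at $n$. By minimality, the subtrees at $m$ and $m'$
each contain exactly one recurrent terminal node, say $z$ and $z'$. So
from some round on $j$ values $m$ at $f_j(z)$ and $m'$ at $f_j(z')$.
These numbers differ, and the move with the smaller one is never made
again, a contradiction.
\end{proof}

For the last two theorems we generate the exploration as follows. For
each node $n$ of a player who uses the exploratory rule, draw in
advance an infinite list of instructions, independent of each other and
of all other randomization. An instruction reads ``choose myopically''
with probability $1-\delta$, and ``explore $m$'' with probability
$\delta/|M(n)|$ for each $m\in M(n)$. The $k$th instruction is carried
out at the $k$th visit to $n$. Since an instruction has no effect on
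play before it is used, this produces the required distribution of
histories.

By the strong law of large numbers, almost surely each instruction
occurs in each list with limiting frequency equal to its probability.
Fix a realization with this property. The rest of the argument is
deterministic. Note that at a recurrent node of an exploring player all
the moves are recurrent.

Let $\nu_t(n)$ be the number of visits to $n$ in the first $t$ rounds,
and $a^j_t(n)$ the mean payoff of player $j$ over these visits (0 if
there are none). Under averaging revision, $a^j_t(m)$ is $j$'s
valuation of her move $m$ once she has made it. For a nonterminal node
$n$ that has been visited,
\begin{equation}\label{average}
a^j_t(n)=\sum_{m\in M(n)}\frac{\nu_t(m)}{\nu_t(n)}\,a^j_t(m).
\end{equation}
For a recurrent node $n$ let $\alpha(n)=\liminf_t a^i_t(n)$.

\begin{claim}\label{lasttime}
Under the assumptions of Theorem \ref{maxmin}, if $n$ is a recurrent
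node of $i$ and $m^*\in M(n)$, then
$\alpha(n)\ge\alpha(m^*)-\delta\Delta$.
\end{claim}

\begin{proof}
Let $c<\alpha(m^*)$. Choose $T\ge1$ such that every move at $n$ has
been made by round $T$, and $a^i_t(m^*)>c$ for all $t\ge T$. For
$m\in M(n)$ define the surplus $S_t(m)=\nu_t(m)(a^i_t(m)-c)$. It starts
at 0 and changes only in rounds $s$ in which $m$ is made, by
$f_i(z_s)-c\ge-\Delta$. Let $X_t(m)$ be the number of times ``explore
$m$'' is carried out in the first $t$ rounds. We assert that for $t>T$,
\begin{equation}\label{surplus}
S_t(m)\ge-\Delta\bigl(T+X_t(m)\bigr).
\end{equation}

If $m$ is not chosen myopically in rounds $T+1,\dots,t$, this holds
because $\nu_t(m)\le T+X_t(m)$. Otherwise, let $s$ be the last of these
rounds in which it is so chosen. Then
$a^i_{s-1}(m)\ge a^i_{s-1}(m^*)>c$, so $S_{s-1}(m)>0$. In rounds
$s,\dots,t$ the move is made at most $1+X_t(m)$ times, and
\eqref{surplus} follows again.

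Summing \eqref{surplus} over $M(n)$ and using \eqref{average}, we
obtain
\[
a^i_t(n)-c\ge-\Delta\sum_{m\in M(n)}\frac{T+X_t(m)}{\nu_t(n)}.
\]
The right-hand side tends to $-\delta\Delta$. So
$\alpha(n)\ge c-\delta\Delta$ for every $c<\alpha(m^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{maxmin}]
We show by induction on $d(n)$ that
$\alpha(n)\ge\rho(n)-\delta\Delta d(n)$ for every recurrent node $n$.
The theorem is the case $n=r$. At a terminal node
$\alpha(n)=\rho(n)$. At a node of $i$, apply Claim \ref{lasttime} and
the induction hypothesis to a move $m^*$ with $\rho(m^*)=\rho(n)$. At a
node of another player, the weights in \eqref{average} of the
nonrecurrent moves tend to 0. So $\alpha(n)\ge\alpha(m)$ for some
recurrent $m\in M(n)$, and the induction hypothesis gives the result
because $\rho(m)\ge\rho(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{perfect}]
Let $u_j^\delta(n)$ be the expected payoff of $j$ when $\beta^\delta$
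is played from $n$ on. Backward induction yields a pure subgame perfect
equilibrium however ties are broken. By uniqueness, then, $\beta$ is
pure, and at each node $n$ of each player $j$ the move $\beta(n)$ is
the only maximizer of $u_j^0$ on $M(n)$. The numbers $u_j^\delta(m)$
are polynomials in $\delta$. So there is $\delta_0>0$, depending only
on $G$, such that the same holds for $u_j^\delta$ when
$\delta<\delta_0$.

Fix $0<\delta<\delta_0$. Since all the players explore, all nodes are
recurrent. We show by induction on $d(n)$ that
$a^j_t(n)\to u_j^\delta(n)$ for all $j$, and that, if $n$ is
nonterminal, the strategy at $n$ is eventually $\beta^\delta(n)$. For
terminal nodes this is clear. At a nonterminal node $n$, belonging to
player $p$, the induction hypothesis says that the valuation of each
$m\in M(n)$ tends to $u_p^\delta(m)$. So from some round on $\beta(n)$
is the only move of highest valuation, and the strategy at $n$ is
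$\beta^\delta(n)$. By the frequencies of the instructions,
$\nu_t(m)/\nu_t(n)$ then tends to $\beta^\delta(n)(m)$ for each
$m\in M(n)$. Hence, by \eqref{average}, for every $j$,
\[
a^j_t(n)\to\sum_{m\in M(n)}\beta^\delta(n)(m)\,u_j^\delta(m)
=u_j^\delta(n).\qedhere
\]
\end{proof}

\end{document}
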